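# Optimization with Access to an Unknown Mixture of Auxiliary Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap helper function speeds up the minimization of an expensive non-convex target $f$ when their Hessians are $\delta$-close. We ask how much of this gain survives when there are $N$ helpers and only an *unknown convex combination* of them is $\delta$-close to $f$. Let $L$ be the smoothness constant, $F$ the initial gap, $\varepsilon$ the required gradient norm, and $\Lambda=LF/\varepsilon^2$ the complexity of gradient descent. We show that not knowing the weights costs
$$M=\min\{N,\ \Lambda^{2/3}(\log 2N)^{1/3},\ \Lambda\}$$
extra target gradients. With noise variance $\sigma^2$, the optimal number of target gradients is $(1+\sigma^2/\varepsilon^2)(\delta F/\varepsilon^2+M)$. Under a stronger similarity assumption that permits variance reduction, $M$ is no longer multiplied by the noise. All bounds are tight up to powers of $\log\Lambda$, for every $N$. The lower bounds hold for randomized algorithms that know the helpers completely.

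## 1 Introduction

**Motivation.** Chayti and Karimireddy (2024) study the minimization of a target $f$ with the help of a function $h$ whose gradients are cheap. If $\|\nabla^2f-\nabla^2h\|\le\delta$, their algorithms AuxMOM and AuxMVR replace $L$ by $\delta$ in the number of target gradients. Several of their applications come with many helpers $h_1,\dots,h_N$, such as the other users in personalized learning or the points of a weighted coreset. Their analysis covers this case when a prescribed average of the helpers is similar to $f$, or when every helper is.

Often neither condition holds. A user's data may resemble a blend of other users' data, in proportions that nobody knows. Each helper, and the uniform average, can then be at Hessian distance of order $L$ from $f$, although the right blend is at distance zero. Information about the blend has to come from gradients of $f$, which are the resource we want to save. This leads to our question:

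> How many target gradients are needed when only an unknown mixture of the helpers is similar to the target?

One might expect to pay one query per weight, or only $\log N$ queries. For large $N$ the answer is neither: it is the power $2/3$ of the complexity of gradient descent.

**Contributions.**

- We give an algorithm, AuxMIX, that learns the weights from differences of target gradients while it optimizes. It pays the additional cost $M$, up to a logarithm.
- We prove a lower bound that matches all three branches of $M$ up to powers of $\log\Lambda$. It holds even when $f$ is exactly a mixture of the helpers.
- We deduce the optimal complexity for the oracle models of both AuxMOM and AuxMVR, with exact helper gradients. The cost $M$ is multiplied by the noise level in the first model and is additive in the second.

**Related work.** The closest results are those of Chayti and Karimireddy (2024) and of Woodworth et al. (2023), who obtain the rate of SGD on a $\delta$-smooth function from one given proxy. Applied to our problem with fixed weights, these results give no worst-case gain over ignoring the helpers. Task weights are learned in auxiliary learning (Shi et al., 2020; Chen et al., 2021), data mixing (Das et al., 2026) and personalization (Philippenko et al., 2025; Kiselman and Levy, 2026). Those works use other objectives or similarity measures. We know of no earlier bound that competes with the best mixture under Hessian similarity. Dorn (2026) prices a different unknown, namely which components of a finite sum are mispredicted by given surrogates.

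Competing with the best convex combination is a classical statistical problem (Juditsky and Nemirovski, 2000; Tsybakov, 2003; Mansour et al., 2021). Its lower bounds rely on noisy observations, whereas ours persists with exact, adaptively chosen queries.

Our algorithm is assembled from known tools. Treating the secant equation as an online regression problem is due to Jiang et al. (2023; 2024), who learn a Hessian matrix. Querying a random point of a step appears in Cutkosky et al. (2023). We credit the other tools where they are used. The main new construction is the lower bound. The hard functions of Carmon et al. (2020) and Arjevani et al. (2023) hide a chain behind a random rotation. We need a hard family that depends *linearly* on its unknown parameters and has barely more parameters than the number of queries it forces.

## 2 General Framework

We seek a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, starting from $x^0\in\mathbb R^d$. The $\varepsilon$ of Chayti and Karimireddy bounds the squared norm, so it corresponds to our $\varepsilon^2$. Helper gradients are exact and are not counted. For $w\in\mathbb R^N$ we write $h_w=\sum_iw_ih_i$, and $\Delta_N$ is the probability simplex.

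**Bias correction with weights.** Fix a snapshot $x$ and a nearby point $y$. Let $\mathbf A$ be the $d\times N$ matrix with columns $\nabla h_i(y)-\nabla h_i(x)$. The bias-corrected estimate of $\nabla f(y)$ built from $h_w$ is
$$\nabla f(x)+\mathbf Aw .$$
Its error is the residual of the linear equation $\mathbf Aw=\nabla f(y)-\nabla f(x)$. One more target gradient, taken at $y$, therefore gives a regression sample for $w$. Differences are essential here, because Hessian similarity allows the gradients themselves to differ by an arbitrary constant vector.

**Where to query.** We take normalized local steps of total length at most $r$, so that the columns of $\mathbf A$ have norm at most $R:=Lr$. We then query a uniformly random point of the local path. In expectation, the regression error at this point equals the average error along the path.

**Algorithm 1 (AuxMIX).** The inputs are $x^0,T,K,r$ and a weight rule. For $t=1,\dots,T$:

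1. Compute an estimate $g^t$ of $\nabla f(x^{t-1})$ and set $y_0^t=x^{t-1}$.
2. For $k=0,\dots,K-1$, form the matrix $\mathbf A_k^t$ with columns $\nabla h_i(y_k^t)-\nabla h_i(y_0^t)$.
   - If the rule rejects $\mathbf A^t_k$, the round is *interrupted*. Set $k_t=k$ and $x^t=x^{t-1}$, and go to step 4.
   - Otherwise set $d_k^t=g^t+\mathbf A_k^tw^t$ and $y_{k+1}^t=y_k^t-\frac rK\,d_k^t/\|d_k^t\|$, with $0/0=0$.
3. The round is *completed*. Set $x^t=y_K^t$ and draw $k_t$ uniformly from $\{0,\dots,K-1\}$.
4. Compute an estimate $\tilde g^t$ of $\nabla f(y^t_{k_t})$. Set $\mathbf A^t=\mathbf A^t_{k_t}$ and $b^t=\tilde g^t-g^t$. The rule receives the loss $\ell_t(w)=\|\mathbf A^tw-b^t\|^2$ and returns $w^{t+1}$.

The output $\hat x$ is drawn uniformly from the points $y_k^t$, $0\le k<K$, of the completed rounds.

## 3 Algorithms and Assumptions

We use three weight rules, one for each branch of $M$.

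**Exponentiated gradient (EG).** Start from uniform weights, never reject, and set
$$w_i^{t+1}\propto w_i^t\exp\big(-\partial_i\ell_t(w^t)/(4R^2)\big).$$

**Ridge.** For $\lambda>0$, let $w^t$ minimize $\lambda\|w\|^2+\sum_{j<t}\ell_j(w)$ over $\mathbb R^N$. Let $V_t=\lambda I+\sum_{j<t}(\mathbf A^j)^\top\mathbf A^j$. In round $t$, reject $\mathbf A$ if $\|\mathbf AV_t^{-1}\mathbf A^\top\|>1$.

**No helper.** Take $w^t=0$ and never reject.

**Assumptions.** All functions are twice continuously differentiable.

**Assumption 3.1 (Smoothness).** The Hessians of $f,h_1,\dots,h_N$ have norm at most $L$, and $f(x^0)-\inf f\le F$.

**Assumption 3.2 (Variance).** A target query returns $g(x;\xi)$ for a fresh sample $\xi$, where $\mathbb E\,g(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.3 (Similarity to a mixture).** For some $\delta\in[0,L]$ and some unknown $w^\star\in\Delta_N$, we have $\|\nabla^2f(x)-\nabla^2h_{w^\star}(x)\|\le\delta$ for all $x$.

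The next assumption is used only where stated.

**Assumption 3.4 (Two-point queries).** One sample may be evaluated at two points, and
$$\mathbb E\|g(x;\xi)-g(y;\xi)-\nabla f(x)+\nabla f(y)\|^2\le\delta^2\|x-y\|^2 .$$

This inequality holds if $g(\cdot;\xi)-\nabla h_{w^\star}$ is $\delta$-Lipschitz for every $\xi$, which is the condition used for AuxMVR.

## 4 Results

**Notation.** Throughout,
$$\Lambda=\frac{LF}{\varepsilon^2}\ge3,\qquad M=\min\{N,\ \Lambda^{2/3}(\log2N)^{1/3},\ \Lambda\}.$$
Algorithms know $L,F,\delta,\sigma,\varepsilon$. Their complexity is the worst-case number of target queries over all instances in all dimensions. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 4.1 Upper bounds

> **Theorem 4.1.** Let Assumptions 3.1 and 3.3 hold, and suppose each estimate $g^t,\tilde g^t$ has mean squared error at most $\bar\sigma^2$. For the ridge rule, suppose also that $T\ge2N\log_2(1+TR^2/\lambda)$. Then
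> $$\mathbb E\|\nabla f(\hat x)\|\le\frac{2F}{rT}+6\delta r+4\sqrt{\frac\Gamma T}+16\bar\sigma+\frac{Lr}K,$$
> where $\Gamma=8R^2\log N$ for EG, $\Gamma=2\lambda$ for ridge, and $\Gamma=2TR^2$ with no helper.

With EG, the bound is that of a known helper with similarity $\delta+L\sqrt{\log N/T}$. Solving $T=(\delta+L\sqrt{\log N/T})F/\varepsilon^2$ for $T$ gives the exponent $2/3$.

> **Corollary 4.2 (Iteration complexity of AuxMIX).** Under Assumptions 3.1–3.3, AuxMIX reaches $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ with
> $$O\Big(\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(\frac{\delta F}{\varepsilon^2}+M\log\Lambda\Big)\Big)$$
> target queries. If Assumption 3.4 also holds, it needs
> $$O\Big(\frac{\delta F\sigma}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}+\frac{\delta F}{\varepsilon^2}+M\log\Lambda\Big).$$
> The factor $\log\Lambda$ is needed only for the branch $N$ of $M$. In both cases the algorithm takes $O(\Lambda)$ local steps.

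**Sanity checks.** For $N=1$ we recover the target complexities of AuxMOM and AuxMVR with exact helper gradients, up to a logarithm. For $\delta=L$, the first bound gives the complexity of SGD.

### 4.2 Lower bounds

> **Theorem 4.3.** For all $N\ge1$, $\sigma\ge0$ and $L,F,\varepsilon$ with $\Lambda\ge3$, there are helpers $h_1,\dots,h_N$ and a finite family of targets with oracles, satisfying Assumptions 3.1–3.3 with $\delta=0$, such that the following holds. Every randomized algorithm that achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on the whole family needs at least
> $$c\,\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac{M}{\log^{19}\Lambda}$$
> target queries, even if it knows the helpers completely. For $\sigma=0$, this remains true when a query returns the value and all derivatives of $f$.

**Idea of the proof.** We construct targets indexed by a secret string of $n$ bits. Every approximately stationary point reveals the whole string, while a query reveals only $O(\log^2n)$ bits. Up to logarithms, the targets have smoothness $1$ and gap $n$, and depend affinely on $n$ signs.

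A vector of $n$ signs is a convex combination of the signed rows of a Hadamard matrix scaled by $\sqrt n$. These rows give helpers with $L\approx\sqrt n$. Hence $\Lambda\approx n^{3/2}$, and about $n\approx\Lambda^{2/3}$ queries are needed.

> **Corollary 4.4 (Optimal complexity).** Up to powers of $\log\Lambda$, the optimal number of target queries is
> $$\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(\frac{\delta F}{\varepsilon^2}+M\Big)\quad\text{under Assumptions 3.1–3.3},$$
> $$\frac{\delta F\sigma}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}+\frac{\delta F}{\varepsilon^2}+M\quad\text{under Assumptions 3.1–3.4}.$$

**Baselines.** Take $\delta=0$, and let $N\ge\Lambda^{2/3}$ be polynomial in $1/\varepsilon$. Up to logarithms, the dependence on $\varepsilon$ is as follows.

| Target oracle | No helpers | Unknown weights | Known weights |
|---|---|---|---|
| Exact | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}$ | $1$ |
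| Bounded variance | $\varepsilon^{-4}$ | $\varepsilon^{-10/3}$ | $\varepsilon^{-2}$ |

The helpers stop being useful in the worst case only when $\log N$ is of order $\Lambda$, up to powers of $\log\Lambda$.

## 5 Potential applications

**Weighted coresets.** Let $h_i$ be the loss on the $i$-th point of a coreset. The best weights minimize a supremum of Hessian distances over all $x$, which is difficult even to evaluate. AuxMIX attains the similarity of these weights without computing them, at the additional cost $M$.

**Personalized learning.** Suppose that one user's data distribution is an unknown mixture of $N$ reference distributions, as in Marfoq et al. (2021). The population losses then satisfy Assumption 3.3 with $\delta=0$. Label shift is the special case with one helper per class.

**Semi-supervised learning.** In logistic regression the labels enter the loss only through a linear term, a fact that Chayti and Karimireddy use to build a helper from unlabeled data. With $N$ unlabeled sources, Assumption 3.3 holds with $\delta=0$ as soon as the target's *feature* distribution is a mixture of theirs.

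## 6 Discussion

**Logarithmic factors.** We have not optimized the power of $\log\Lambda$ in Theorem 4.3. Our results do not determine the exact power.

**Cost of the helpers.** AuxMIX evaluates all $N$ helper gradients at each local step. The lower bound shows that more helper work cannot reduce the number of target queries beyond logarithmic factors. We do not determine how little helper work suffices, or treat noisy helpers.

**Convex targets.** Our hard functions are non-convex. The price of unknown weights may be smaller for convex targets.

## 7 Conclusion

The gain from Hessian similarity does not require knowing how to combine the helpers. The weights can be learned during optimization from differences of target gradients. The cost is $\min\{N,\Lambda^{2/3}(\log 2N)^{1/3},\Lambda\}$ additional gradient estimates, and this is optimal up to powers of $\log\Lambda$.

## A Basic lemmas

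The lemmas in this section are standard. We include proofs for completeness.

**Lemma A.1** (Cutkosky and Mehta, 2020). If $f$ is $L$-smooth and $y^+=y-\eta d/\|d\|$, then
$$f(y^+)\le f(y)-\eta\|\nabla f(y)\|+2\eta\|d-\nabla f(y)\|+L\eta^2/2 .$$

*Proof.* Put $e=d-\nabla f(y)$. Then $\langle\nabla f(y),d/\|d\|\rangle\ge\|d\|-\|e\|\ge\|\nabla f(y)\|-2\|e\|$, also when $d=0$. Apply smoothness. ∎

**Lemma A.2 (Codes).** Let $n\ge1$, $0<\gamma\le1/4$ and $q=\lceil4n/\gamma^2\rceil$. There are vectors $\mathbf c_u\in\{\pm q^{-1/2}\}^q$, indexed by $u\in\{0,1\}^n$, with $|\langle\mathbf c_u,\mathbf c_{u'}\rangle|\le\gamma$ for $u\ne u'$. In particular, $\|\mathbf c_u-\mathbf c_{u'}\|>1$.

*Proof.* Draw the signs independently. By Hoeffding's inequality, each of the fewer than $4^n/2$ pairs fails with probability at most $2e^{-2n}$. The union bound is below one. ∎

**Lemma A.3 (Hadamard dictionary).** Let $P$ be a power of two and let $B,Q$ be positive integers with $PB\ge Q$. There is a set $\mathcal W\subseteq\{\pm1\}^Q$ with $|\mathcal W|\le(2P)^B$ and $\{\pm1\}^Q\subseteq\sqrt P\,\operatorname{conv}\mathcal W$.

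*Proof.* Expand $y\in\{\pm1\}^P$ in the rows of a Hadamard matrix of order $P$. The coefficients have Euclidean norm $1$, and hence $\ell_1$ norm at most $\sqrt P$. So $y/\sqrt P$ lies in the convex hull of the $2P$ signed rows. Take the product of $B$ copies of this set and keep the first $Q$ coordinates. The claim follows because the convex hull of a product is the product of the convex hulls. ∎

**Lemma A.4 (Two tilts).** There are instances with $\delta=0$, satisfying Assumptions 3.1–3.4, on which $c(1+\sigma^2/\varepsilon^2)$ queries are needed.

*Proof.* On $\mathbb R$, take $x^0=0$, all helpers equal to $Lx^2/2$, and $f_\pm=Lx^2/2\pm2\varepsilon x$. Add $\mathcal N(0,\sigma^2)$ noise to the gradient. The gap is $2\varepsilon^2/L\le F$.

Since $|f_+'|+|f_-'|\ge4\varepsilon$ everywhere, success on both targets requires the two output laws to have total variation distance at least $1/2$. So at least one query is needed. If $\sigma>0$, Pinsker's inequality bounds this distance by $2\varepsilon\sqrt j/\sigma$ after $j$ samples, so $j\ge\sigma^2/(16\varepsilon^2)$. ∎

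## B Missing proofs

### B.1 Learning the weights

Let $\mathcal I$ be the set of completed rounds. The next lemma uses the analyses of Kivinen and Warmuth (1997) and Azoury and Warmuth (2001). The rejection test follows Strehl and Littman (2007), and the determinant count follows Abbasi-Yadkori et al. (2011).

**Lemma B.1.** Under the conditions of Theorem 4.1, every run satisfies $|\mathcal I|\ge T/2$ and
$$\sum_{t\in\mathcal I}\ell_t(w^t)\le2\sum_{t=1}^T\ell_t(w^\star)+\Gamma .$$

*Proof.* Every local iterate is within distance $r$ of its snapshot, so the columns of $\mathbf A^t$ have norm at most $R$.

*EG.* Let $G_t=\nabla\ell_t(w^t)$ and $\eta=1/(4R^2)$. Then $\|G_t\|_\infty^2\le4R^2\ell_t(w^t)$. Hoeffding's lemma and the convexity of $\ell_t$ give
$$\begin{aligned}
\mathrm{KL}(w^\star\|w^{t+1})-\mathrm{KL}(w^\star\|w^t)&\le-\eta\langle G_t,w^t-w^\star\rangle+\tfrac{\eta^2}2\|G_t\|_\infty^2\\
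&\le\eta\big(\ell_t(w^\star)-\tfrac12\ell_t(w^t)\big).
\end{aligned}$$
Sum over $t$ and use $\mathrm{KL}(w^\star\|w^1)\le\log N$.

*Ridge.* An interrupted round multiplies $\det V_t$ by $\det(I+\mathbf A^tV_t^{-1}(\mathbf A^t)^\top)>2$, and no round decreases it. Since $\operatorname{tr}V_{T+1}\le N(\lambda+TR^2)$, we have $\det V_{T+1}\le(\lambda+TR^2)^N$. So at most $N\log_2(1+TR^2/\lambda)\le T/2$ rounds are interrupted.

Let $Z_t=\min_w\{\lambda\|w\|^2+\sum_{j\le t}\ell_j(w)\}$, with $Z_0=0$. Then
$$Z_t-Z_{t-1}=\min_w\big\{(w-w^t)^\top V_t(w-w^t)+\ell_t(w)\big\}\ge0 .$$
For $t\in\mathcal I$ we have $(\mathbf A^t)^\top\mathbf A^t\preceq V_t$, so this increment is at least
$$\min_w\big\{\|\mathbf A^t(w-w^t)\|^2+\|\mathbf A^tw-b^t\|^2\big\}\ge\tfrac12\ell_t(w^t).$$
Finally, $Z_T\le\lambda+\sum_t\ell_t(w^\star)$ because $\|w^\star\|\le1$.

*No helper.* We have $\ell_t(0)\le2\ell_t(w^\star)+2\|\mathbf A^tw^\star\|^2\le2\ell_t(w^\star)+2R^2$. ∎

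### B.2 Convergence of AuxMIX

**Proof of Theorem 4.1.** By Assumption 3.3,
$$\|\mathbf A^tw^\star-\nabla f(y^t_{k_t})+\nabla f(x^{t-1})\|\le\delta r .$$
Minkowski's inequality then gives $\mathbb E\,\ell_t(w^\star)\le(2\bar\sigma+\delta r)^2$ in every round.

Let $e_k^t=d_k^t-\nabla f(y_k^t)$. In a completed round,
$$e_{k_t}^t=(\mathbf A^tw^t-b^t)+\big(\tilde g^t-\nabla f(y_{k_t}^t)\big),$$
and $k_t$ is drawn independently after the path is fixed. Cauchy–Schwarz and Lemma B.1 give
$$\begin{aligned}
E:=\frac1{TK}\,\mathbb E\sum_{t\in\mathcal I}\sum_{k<K}\|e_k^t\|
&=\frac1T\,\mathbb E\sum_{t\in\mathcal I}\|e^t_{k_t}\|\\
&\le\bar\sigma+\Big(\frac1T\,\mathbb E\sum_{t\in\mathcal I}\ell_t(w^t)\Big)^{1/2}\\
&\le\bar\sigma+\sqrt2\,(2\bar\sigma+\delta r)+\sqrt{\Gamma/T}.
\end{aligned}$$

Interrupted rounds leave the snapshot unchanged. Summing Lemma A.1, with $\eta=r/K$, over the steps of the completed rounds therefore gives
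$$\frac1{TK}\,\mathbb E\sum_{t\in\mathcal I}\sum_{k<K}\|\nabla f(y_k^t)\|\le\frac F{rT}+2E+\frac{Lr}{2K}.$$
Since $|\mathcal I|\ge T/2$, the quantity $\mathbb E\|\nabla f(\hat x)\|$ is at most twice the left side. ∎

**Proof of Corollary 4.2.** Set
$$T_0=\min\big\{70\Lambda^{2/3}(\log2N)^{1/3},\ 4N\log_2(1+300\Lambda),\ 300\Lambda\big\}.$$
Use EG, ridge or no helper according to whether the first, second or third entry is smallest. Take
$$T=\Big\lceil\frac{300\delta F}{\varepsilon^2}+T_0\Big\rceil,\quad r=\frac{10F}{\varepsilon T},\quad K=\Big\lceil\frac{50\Lambda}T\Big\rceil,\quad\bar\sigma=\frac\varepsilon{80},\quad\lambda=\frac{\varepsilon^2}{800}.$$
Then $R=10\Lambda\varepsilon/T$, and the chosen rule has $\Gamma/T\le\varepsilon^2/400$. For ridge, $TR^2/\lambda\le(300\Lambda)^2$, so the condition on $T$ holds. Each of the five terms in Theorem 4.1 is at most $\varepsilon/5$. Also $TK\le T+50\Lambda=O(\Lambda)$.

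It remains to produce the $2T$ estimates. Under Assumption 3.2, independent minibatches of size $1+\lceil\sigma^2/\bar\sigma^2\rceil$ suffice. This proves the first bound.

Under Assumption 3.4 we use the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). We may assume $\sigma>0$. List the $2T$ estimation points in order, and note that consecutive points are at distance at most $r$. Let $q=\lceil\sigma/(\delta r)\rceil$, with $q=\infty$ if $\delta=0$.

- At the first point, and at every $q$-th point after it, use a fresh minibatch of size $\lceil2\sigma^2/\bar\sigma^2\rceil$.
- At any other point $z$, with predecessor $z'$, add to the previous estimate an average of $B=1+\lceil2\sigma\delta r/\bar\sigma^2\rceil$ fresh differences $g(z;\xi)-g(z';\xi)$.

Each point is determined before its samples are drawn, so the error increments are orthogonal. At most $q-1\le\sigma/(\delta r)$ increments follow a restart. The mean squared error is thus at most $\bar\sigma^2/2+\sigma\delta r/B\le\bar\sigma^2$.

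There are at most $1+\min\{2T,\,2T\delta r/\sigma\}$ restarts. The total cost is $O(T+\sigma^2/\varepsilon^2+Tr\sigma\delta/\varepsilon^2)$, and $Tr=10F/\varepsilon$. ∎

### B.3 The hard family

Fix $m\ge2$ and $n=2^m$. The secret $s\in\{0,1\}^n$ is written on the leaves of a complete binary tree. A node $v$ has height $i_v$ and $n_v=2^{i_v}$ leaves below it, and $s_v$ is the substring on these leaves. Its children, if any, are $v0$ and $v1$.

Each node will have a register meant to hold an encoding of $s_v$. A clock variable visits the nodes in turn. When it visits $v$, the contents of the children's registers are passed to $v$, much as in a reversible pebble game (Bennett, 1989). If a register in use is wrong, the gradient pushes the clock backwards.

#### B.3.1 Construction

**Scalar functions.** Let $S$ be the normalized integral of $e^{-1/(y(1-y))}$ on $(0,1)$, extended by $0$ to the left and by $1$ to the right. It is $C^\infty$, has $S'>0$ on $(0,1)$ and $S(1/2)=1/2$, and is convex on $[0,1/2]$. In particular, $S(y)\le S'(y)$ whenever $S(y)\le1/2$. Define
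$$\chi(D)=1-S(4D-1),\qquad\rho(D)=1-S(D^2/10),\qquad\Psi(y)=\int_0^yS .$$
On $[0,\infty)$, both $\chi$ and $\rho$ are non-increasing with values in $[0,1]$. We have $\chi=1$ on $[0,1/4]$ and $\chi=0$ on $[1/2,\infty)$. Also $-\rho'\ge c_\rho$ on $[1/4,3]$, for an absolute constant $c_\rho>0$.

**Variables.** Let $\gamma=c_2/m^4$, where the small absolute constant $c_2$ is fixed in Lemma B.4. For each node take the code of Lemma A.2 for strings of length $n_v$, and call its dimension $q_v$. Then
$$Q:=\sum_vq_v\le Cnm^9 .$$
A point is $x=(\tau,(z_v)_v)\in\mathbb R^{1+Q}$, with clock $\tau\in\mathbb R$ and registers $z_v\in\mathbb R^{q_v}$. The starting point is $0$. Write $\mathbf p_v=z_v/n_v$ and, for $u\in\{0,1\}^{n_v}$,
$$D_{v,u}=\|\mathbf p_v-\mathbf c_u\| .$$

**Schedule.** List the nodes in post-order: left subtree, right subtree, then the node. Starting at time $0$, assign them consecutive slots $J_v=[\beta_v,\beta_v+3n_v)$. The subtree of $v$ occupies an interval of length $3n_v(i_v+1)$, whose left endpoint we call $\alpha_v$. The last slot ends at $\tau_*=3n(m+1)$. Define
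$$\theta_v(\tau)=S\Big(\frac{\tau-\beta_v}{n_v}-1\Big),\qquad\kappa_v(\tau)=S\Big(\frac{\tau-\beta_v}{n_v}\Big)-S\Big(\frac{\tau-\beta_v}{n_v}-2\Big).$$
Thus $\theta_v$ rises from $0$ to $1$ during the middle third of $J_v$. The function $\kappa_v$ equals $1$ on that third and vanishes outside $J_v$.

Let $v^+$ denote the parent of $v$. For the root $o$, use a fictitious parent with slot $[\tau_*,\tau_*+3n)$ and $\theta_{o^+}(\tau)=S((\tau-\tau_*)/n-1)$. Set
$$H_v(\tau)=4(\tau-\alpha_v)+13(m+1)\,i_vn_v,\qquad a_v=(\theta_v-\theta_{v^+})H_v .$$

The *lifetime* of $v$ is the closed interval from $\beta_v$ to the end of its parent's slot. It contains the supports of $a_v$ and $\kappa_v$. For $v\ne o$, it lies in the closed time interval of the parent's subtree. Such intervals have disjoint interiors at each height, so every $\tau$ lies in at most $4(m+1)$ lifetimes.

During the lifetime of $v$ we have $\tau-\alpha_v\le6n_v(m+1)$. Wherever $\theta_v>0$ we have $H_v\ge4n_v$. Consequently
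$$a_v\ge0,\qquad|a_v^{(j)}|\le Cm^2n_v^{1-j}\quad(j=0,1,2).\tag{1}$$

For an internal node $v$ and $\tau\in J_v$, we have $\alpha_{v0}=\alpha_v$ and $\tau-\alpha_{v1}\le\tau-\alpha_v\le3n_v(m+1)$. Hence
$$H_v-H_{v0}-H_{v1}=13(m+1)n_v-4(\tau-\alpha_{v1})\ge(m+1)n_v,$$
while $H_v\le13(m+1)^2n_v$. With $\nu=1/(13(m+1))$, this gives
$$H_{v0}+H_{v1}\le(1-\nu)H_v\quad\text{on }J_v.\tag{2}$$

**Pieces.** For a leaf $v$, put $\Phi_{v,u}=\rho(D_{v,u})$. For an internal node and a string $u$ with halves $u_0,u_1$, put
$$\Phi_{v,u}=\chi(D_{v0,u_0})\chi(D_{v1,u_1})\,\rho(D_{v,u})+\chi(D_{v,u})\big(\rho(D_{v0,u_0})+\rho(D_{v1,u_1})\big).$$
With $c_0=1/(12\sup S')$, define
$$\psi_{v,u}(x)=a_v(\tau)\chi(D_{v,u})+c_0n_v\kappa_v(\tau)\Phi_{v,u}.$$
The part of the target that does not depend on the secret is
$$h_0(x)=-\tau+\varphi(\tau)+\sum_va_v(\tau)+\sum_vn_v\Psi(\|\mathbf p_v\|-1),$$
where $\varphi(\tau)=(2+\sup|a_o'|)\,n\,\Psi((\tau-\tau_*)/n)$. All these functions are $C^\infty$.

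**Lemma B.2.** Every point lies in the closed support of at most $8(m+1)$ pieces $\psi_{v,u}$. Moreover,
$$|\psi_{v,u}|\le Cm^2n,\qquad\|\nabla\psi_{v,u}\|\le Cm^2,\qquad\|\nabla^2\psi_{v,u}\|\le Cm^2,\qquad\|\nabla^2h_0\|\le Cm^3 .$$

*Proof.* On the support of $\psi_{v,u}$, the clock lies in the lifetime of $v$. If $v$ is internal, then in addition either $D_{v,u}\le1/2$, or both $D_{v0,u_0}\le1/2$ and $D_{v1,u_1}\le1/2$. Codewords are more than $1$ apart, so each alternative holds for at most one $u$. A leaf has only two strings. This proves the count.

The maps $\mathbf p\mapsto\chi(\|\mathbf p-\mathbf c\|)$, $\rho(\|\mathbf p-\mathbf c\|)$ and $\Psi(\|\mathbf p\|-1)$ have first and second derivatives bounded by absolute constants. Each derivative in $z_v$ contributes a factor $1/n_v$, and $|\kappa_v^{(j)}|\le Cn_v^{-j}$. Together with (1), this gives the bounds on the pieces. For $h_0$, note that at most $4(m+1)$ terms $a_v''$ are non-zero and that the last sum has a block-diagonal Hessian. ∎

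#### B.3.2 Stationary points reveal the secret

We first study the function $\bar f_s=h_0-\sum_v\psi_{v,s_v}$. Abbreviate
$$D_v=D_{v,s_v},\qquad\Phi_v=\Phi_{v,s_v},\qquad\chi_v=\chi(D_v),\qquad\mu_v=1-\chi_v .$$
Then
$$\bar f_s=-\tau+\varphi(\tau)+\sum_va_v\mu_v-c_0\sum_vn_v\kappa_v\Phi_v+\sum_vn_v\Psi(\|\mathbf p_v\|-1).\tag{3}$$

**Lemma B.3.** Let $c_1=\min\{1/128,\ c_0c_\rho/27\}$. If $\|\nabla\bar f_s(x)\|\le\varepsilon_1:=c_1/m$, then $D_o<1/2$. Also $\bar f_s(0)-\inf\bar f_s\le Cnm$.

*Proof.* We have $\bar f_s(0)=0$. In (3), $-\tau+\varphi\ge-\tau_*-n$, the sums with a plus sign are non-negative, and at most one $\kappa_v$ is non-zero. Since $\Phi_v\le3$, the bound on the gap follows. Now fix $x$ with $\|\nabla\bar f_s(x)\|\le\varepsilon_1$.

**The registers.** Every term $a_v\mu_v$ and $-c_0n_v\kappa_v\Phi_v$ is non-decreasing in each of the distances on which it depends. Thus, for every node $w$,
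$$\nabla_{z_w}\bar f_s=\pi_w\frac{\mathbf p_w-\mathbf c_{s_w}}{D_w}+S(\|\mathbf p_w\|-1)\frac{\mathbf p_w}{\|\mathbf p_w\|}.$$
Here $\pi_w$ is $1/n_w$ times the sum of the derivatives of those terms in $D_w$, and each of these derivatives is non-negative. A term with a zero denominator is read as zero.

The second vector is non-zero only if $\|\mathbf p_w\|>1$, and then $\langle\mathbf p_w-\mathbf c_{s_w},\mathbf p_w\rangle>0$. So the two vectors cannot cancel, and both $\pi_w$ and $S(\|\mathbf p_w\|-1)$ are at most $\varepsilon_1$. In particular $\|\mathbf p_w\|<2$ and $D_w<3$. We draw two consequences.

**(a)** *Suppose $\kappa_v(\tau)=1$, the node $w$ is $v$ or a child of $v$, and the coefficient of $\rho(D_w)$ in $\Phi_v$ is at least $\nu$. Then $\chi_w=1$.*

Otherwise $D_w\in[1/4,3]$, which gives $\pi_w\ge c_0\nu c_\rho>\varepsilon_1$.

**(b)** *If $\theta_w(\tau)-\theta_{w^+}(\tau)=1$, then $\mu_w>1/2$ or $\mu_w\le\varepsilon_1$.*

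Indeed, $a_w=H_w\ge4n_w$. If $\mu_w=S(4D_w-1)\le1/2$, then $\mu_w\le S'(4D_w-1)\le\pi_w\le\varepsilon_1$.

**The clock.** Let $U=\sum_wa_w'\mu_w$. By (3) and the choice of $c_0$,
$$\big|\partial_\tau\bar f_s-(-1+\varphi'+U)\big|\le1/4.\tag{4}$$

*Case 1: $\tau<0$.* Here $\partial_\tau\bar f_s=-1$, a contradiction.

*Case 2: $0\le\tau<\tau_*$.* Here $\varphi'=0$. We show that $U\le1/4$ or $U\ge2$, and either alternative contradicts (4).

Let $\tau\in J_v$. If $\tau$ is in the middle third of $J_v$, call $v$ and its children *exceptional*. Otherwise no node is exceptional.

For any non-exceptional node $w$, both $\theta_w$ and $\theta_{w^+}$ lie in $\{0,1\}$ and have zero derivative at $\tau$. Such a node contributes either $0$ to $U$, or $4\mu_w$ with (b) applicable. The total contribution of these nodes is therefore either at least $2$, or between $0$ and $16(m+1)\varepsilon_1\le1/4$.

It remains to show that the contribution $U_v$ of the exceptional nodes is $0$ or at least $2$. If $v$ is a leaf, (a) gives $\mu_v=0$, so $U_v=0$. If $v$ is internal, then $a_v=\theta_vH_v$ and $a_{vj}=(1-\theta_v)H_{vj}$ for $j=0,1$. Hence
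$$U_v=\theta_v'\big(H_v\mu_v-H_{v0}\mu_{v0}-H_{v1}\mu_{v1}\big)+4\theta_v\mu_v+4(1-\theta_v)(\mu_{v0}+\mu_{v1}).$$
There are three possibilities.

- If $\chi_v\ge\nu$, then (a) gives $\chi_{v0}=\chi_{v1}=1$. Applying (a) again gives $\chi_v=1$. So $U_v=0$.
- If $\chi_{v0}\chi_{v1}\ge\nu$, then (a) gives $\chi_v=1$, and we are in the previous situation.
- Otherwise $\mu_v>1-\nu$ and $\mu_{v0}+\mu_{v1}\ge1-\chi_{v0}\chi_{v1}>1-\nu$. By (2), the bracket multiplying $\theta_v'\ge0$ is non-negative. So $U_v\ge4(1-\nu)\ge2$.

*Case 3: $\tau\ge\tau_*$.* Here $\partial_\tau\bar f_s=-1+\varphi'+a_o'\mu_o$. If $\tau\ge\tau_*+n$, this is at least $1$ by the definition of $\varphi$, a contradiction. Otherwise $a_o'=4$ and $\varphi'\ge0$, so $4\mu_o\le1+\varepsilon_1$. Then $\mu_o<1$, which means $D_o<1/2$. ∎

#### B.3.3 A family that is affine in $Q$ parameters

For $\omega=(\omega_v)_v\in\mathbb R^Q$, define
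$$G_\omega=\sum_v\sum_{u\in\{0,1\}^{n_v}}\frac{\langle\omega_v,\mathbf c_u\rangle}{\sqrt{q_v}}\,\psi_{v,u}.$$
This function is linear in $\omega$. Let $\omega(s)_v=\sqrt{q_v}\,\mathbf c_{s_v}$, so that $\omega(s)\in\{\pm1\}^Q$. Our targets are
$$f_s=h_0-G_{\omega(s)} .$$

**Lemma B.4.** For a small enough absolute constant $c_2$, the following hold with $\varepsilon_0=c_1/(4m)$.

1. For every $\omega\in\{\pm1\}^Q$, both $\|\nabla G_\omega\|$ and $\|\nabla^2G_\omega\|$ are at most $Cm^3$.
2. For every $s$, we have $f_s(0)-\inf f_s\le Cnm$.
3. Each point $x$ satisfies $\|\nabla f_s(x)\|\le2\varepsilon_0$ for at most one $s$.
4. For fixed $x$, the list of the value and all derivatives of $G_{\omega(s)}$ at $x$ takes at most $2^{C_1m^2}$ values as $s$ varies, where $C_1$ is absolute.

*Proof.* For a sign vector $\omega$, the coefficient of $\psi_{v,u}$ is an average of $q_v$ signs. It lies in $[-1,1]$, so item 1 follows from Lemma B.2.

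This coefficient also takes at most $q_o+1\le C2^mm^8$ values. All but $8(m+1)$ pieces vanish in a neighbourhood of $x$. This proves item 4.

In $G_{\omega(s)}$, the coefficient of $\psi_{v,s_v}$ is $1$ and all others are at most $\gamma$ in absolute value. By Lemma B.2,
$$|f_s-\bar f_s|\le C\gamma m^3n,\qquad\|\nabla f_s-\nabla\bar f_s\|\le C\gamma m^3,$$
where $C$ does not depend on $\gamma$. Choose $c_2\le1/4$ so that $C\gamma m^3\le c_1/(2m)$. Item 2 then follows from Lemma B.3.

If $\|\nabla f_s(x)\|\le2\varepsilon_0$, then $\|\nabla\bar f_s(x)\|\le\varepsilon_1$, so $\|\mathbf p_o-\mathbf c_s\|<1/2$. Codewords are more than $1$ apart, which proves item 3. ∎

### B.4 Proof of Theorem 4.3

**Choice of parameters.** Let $l=\log\Lambda$, and let $c_3$ be a small absolute constant. If $c_3M/l^9<4$, the theorem follows from Lemma A.4.

Otherwise let $n=2^m$ be the largest power of two not exceeding $c_3M/l^9$. Then $2\le m\le2l$. For small $c_3$, the bound $Q\le Cnm^9$ gives $4Q\le M\le\min\{N,\Lambda\}$. Set
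$$B=\Big\lfloor\frac{\log N}{\log4Q}\Big\rfloor\ge\max\Big\{1,\frac{\log N}{2l}\Big\},$$
and let $P\ge1$ be the smallest power of two with $PB\ge Q$. Then $P\le2Q$, so $(2P)^B\le N$. Also
$$P\le1+\frac{2Q}B\le1+\frac{Cl^{10}n}{\log N}.$$
Using $M\le\Lambda$ and $M^{3/2}\le\Lambda\sqrt{\log2N}$, we obtain
$$m^6n\sqrt P\le C\Big(l^6n+\frac{l^{11}n^{3/2}}{\sqrt{\log N}}\Big)\le Cc_3\Lambda.\tag{5}$$

**Helpers.** Take $\mathcal W$ from Lemma A.3. The helpers are the functions
$$h_0-\sqrt P\,G_\omega,\qquad\omega\in\mathcal W,$$
repeated if necessary to make $N$ of them. They do not depend on $s$. Since $G_\omega$ is linear in $\omega$, every $f_s$ is a convex combination of the helpers. By Lemmas B.2 and B.4, the helpers and targets are $L_0$-smooth with $L_0=Cm^3\sqrt P$, and the targets have gap at most $F_0=Cnm$.

**Scaling.** Replace each function $\phi$ above by
$$x\mapsto\frac{\varepsilon b}{\varepsilon_0}\,\phi(x/b),\qquad b=\frac{\varepsilon L_0}{\varepsilon_0L},$$
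and keep the same names. Gradients are multiplied by $\varepsilon/\varepsilon_0$, and the smoothness bound becomes $L$. The gap becomes at most
$$\frac{\varepsilon^2}L\cdot\frac{L_0F_0}{\varepsilon_0^2}\le\frac{\varepsilon^2}L\cdot Cm^6n\sqrt P\le F,$$
by (5), provided $c_3$ is small enough. After scaling, each point has $\|\nabla f_s\|\le2\varepsilon$ for at most one $s$, and $\|\nabla G_{\omega(s)}\|\le\bar G:=Cm^4\varepsilon$.

**Oracle.** As in Arjevani et al. (2023), we reveal the informative part of the gradient only with small probability. Let $1/p=1+\sigma^2/\bar G^2$ and $\xi\sim\mathrm{Bernoulli}(p)$, and set
$$g(x;\xi)=\nabla h_0(x)-\frac\xi p\,\nabla G_{\omega(s)}(x).$$
This estimate is unbiased, with variance at most $(1/p-1)\bar G^2=\sigma^2$. For $\sigma=0$ we have $p=1$, and we let the oracle return the value and all derivatives of $f_s$.

**Counting.** Draw $s$ uniformly. Consider an algorithm with a budget of $\mathcal T\le n/(8C_1m^2p)$ queries, and let $j$ be the number of ones among $\xi_1,\dots,\xi_{\mathcal T}$. By Markov's inequality, $C_1m^2j\le n/2$ with probability at least $3/4$.

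Fix such a sequence and the algorithm's random seed. Both are independent of $s$. An answer with $\xi=0$ does not depend on $s$. By item 4 of Lemma B.4, an answer with $\xi=1$ takes at most $2^{C_1m^2}$ values given the past. As $s$ varies, the algorithm can therefore produce at most $2^{n/2}$ different outputs.

Each output is $2\varepsilon$-stationary for at most one secret. The conditional probability that $\|\nabla f_s(\hat x)\|\le2\varepsilon$ is thus at most $2^{-n/2}\le1/4$. Hence
$$\mathbb E\|\nabla f_s(\hat x)\|\ge\tfrac34\cdot\tfrac34\cdot2\varepsilon>\varepsilon,$$
and the algorithm fails for some $s$. A successful algorithm needs more than
$$\frac n{8C_1m^2p}\ge\frac{cn}{m^{10}}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\ge\frac{cM}{l^{19}}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$
queries. ∎

### B.5 Proof of Corollary 4.4

The upper bounds are Corollary 4.2. For the lower bounds it suffices to treat each term separately.

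Theorem 4.3 gives the term $(1+\sigma^2/\varepsilon^2)M$ under Assumptions 3.1–3.3. An exact oracle satisfies Assumptions 3.2 and 3.4 for every $\sigma$ and $\delta$, so the case $\sigma=0$ of that theorem gives the term $M$ in the two-point model. Lemma A.4 gives $1+\sigma^2/\varepsilon^2$ in both models.

For the terms containing $\delta$ we use published results. There are absolute constants $c,c'$ with the following property. Suppose $\varepsilon\le c'\sqrt{\delta F}$, and consider infinitely differentiable, $\delta$-smooth functions with gap at most $F$, in sufficiently high dimension. A randomized algorithm that achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ needs at least

- $c\,\delta F/\varepsilon^2$ exact gradients (Carmon et al., 2020);
- $c\,\delta F\sigma^2/\varepsilon^4$ calls to an unbiased oracle of variance $\sigma^2$ (Arjevani et al., 2023, Theorem 3);
- $c\,\delta F\sigma/\varepsilon^3$ calls to an unbiased two-point oracle of variance $\sigma^2$ that satisfies $\mathbb E\|g(x;\xi)-g(y;\xi)\|^2\le\delta^2\|x-y\|^2$ (the same theorem).

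With all helpers equal to zero, these instances satisfy Assumptions 3.1–3.3. The first and third also satisfy Assumption 3.4.

If instead $\varepsilon>c'\sqrt{\delta F}$, all three terms are $O(1+\sigma^2/\varepsilon^2)$, and Lemma A.4 covers them. ∎
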